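# Policy Convergence of Fully Distributed Multitask Actor-Critic without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for the distributed actor-critic architecture Diff-DAC assumes bounded iterates and globally stable actor and critic dynamics, and it concerns an approximation of the multitask problem. For softmax policies, the iterates are typically unbounded. We prove that the policies of all agents nevertheless converge almost surely to a single policy, for every finite family of finite tasks and every choice of linear softmax features. The critic can be any approximator with bounded output. The actor parameter has an expansion $\omega_1\log t+\omega_2\log\log t+\dots+w_\infty+o(1)$ with orthogonal vectors $\omega_j$, where $t$ is the sum of the step sizes. The true multitask return is $(|\omega_1|^2+o(1))/t$ below its limit. For tabular features, the limit satisfies the first-order optimality conditions in policy space. No genericity, gradient domination or similarity between tasks is assumed. The proof rests on a new theorem about non-convex gradient curves that escape to infinity.

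## 1. Introduction

Devices that run one controller in different environments can learn that controller without a server. In the Diff-DAC architecture of Valcarcel Macua et al. (2021), each agent trains an actor and a critic on its own task and averages both with its neighbours. Their main result (Theorem 3) states that the common parameter converges almost surely (a.s.) to a stationary point of an approximation of the multitask problem. It assumes bounded iterates, unbiased gradient estimates, a globally stable equilibrium for the critic, and a globally stable attractor for the actor.

For softmax policies, these assumptions exclude the typical case, because an action can be discarded only by sending the parameter to infinity. Take a single task with a tabular policy and an initial distribution of full support. If any action is suboptimal, the return has no finite stationary point.

Showing that the gradient vanishes does not settle the matter. The gradient is small near every deterministic policy, including the worst one, and a vanishing gradient does not stop the policy from drifting forever. Our aim is to prove that the policy converges, and to describe how the parameter escapes.

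### Related work

For tasks with different dynamics, bounds on the gradient norm are given by Zeng et al. (2021), Jiang et al. (2022) and Wang et al. (2024). The federated actor-critic analysis of Zhu and Gong (2025) and the global bounds of Labbi et al. (2025) have error terms that depend on the heterogeneity of the tasks. Wang, Yang and Su (2026) learn personalised policies instead. These results do not give convergence of a shared, unregularised softmax policy for arbitrary tasks.

For one task, Agarwal et al. (2021) proved that exact tabular softmax policy gradient reaches the optimal value, and Mei et al. (2020) obtained the rate $\Theta(1/t)$. Their arguments use monotone improvement and gradient domination, which are lost when different dynamics are averaged. For linear features, Mei et al. (2023) treat bandits under ordering conditions on the features. For potential games, Zhang et al. (2022) assume that the stationary policies are isolated.

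Convergence to a single point with non-isolated stationary points is known for stochastic gradient methods on analytic objectives (Tadić, 2015; Dereich and Kassing, 2021), and for subgradient methods (Lai and Song, 2025; Chzhen and Schechtman, 2026). All these results require bounded iterates.

The closest results on unbounded iterates come from classification. Soudry et al. (2018) found an expansion in iterated logarithms for linear classifiers on separable data, using the max-margin structure of that problem. Ji and Telgarsky (2020) proved convergence in direction for homogeneous networks. Our objective is neither convex nor built from a homogeneous margin.

Our proof borrows the central idea of Kurdyka, Mostowski and Parusiński (2000), who proved Thom's gradient conjecture by dividing the objective by a suitable power of the radius. Here there are many radial variables, so the exponent is a vector. The new steps are the choice of this vector by a minimum-norm rule, and an induction that removes one escape direction at a time and tolerates noise.

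### Contributions

1. We prove a.s. convergence of the Diff-DAC policies without bounding the linear softmax weights and without any attractor assumption. To our knowledge, this is new for arbitrary features even with a single agent.
2. We obtain the asymptotics of the parameter up to $o(1)$, and the limit of the rescaled last-iterate gap in the true multitask return.
3. For tabular features, we prove stationarity in policy space, which excludes the spurious limits caused by softmax saturation.
4. We show by example that every iterated logarithm in the expansion can occur.

## 2. Problem Formulation

There are $N$ tasks on finite state and action sets, with discount factor $\gamma\in(0,1)$. Each has its own transition kernel, reward function and initial distribution. For a stationary policy $\pi$, let $J_k(\pi)$, $V_k^\pi$, $A_k^\pi$ and $\rho_k^\pi$ be the return, value function, advantage function and unnormalised discounted state measure of task $k$. The objective and its weighted advantage are
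$$
J(\pi)=\frac1N\sum_k J_k(\pi),\qquad A^\pi(s,a)=\frac1N\sum_k\rho_k^\pi(s)A_k^\pi(s,a).
$$
These quantities are rational functions of $\pi$, with no poles on the compact set of policies. The derivative of $J$ at $\pi$ in the direction $\pi'-\pi$ is $\sum_{s,a}\pi'(a|s)A^\pi(s,a)$. We therefore call $\pi$ *stationary in policy space* if $A^\pi(s,a)\le0$ for all $(s,a)$.

The actor has parameter $w=(u,\theta)$ and the form
$$
\pi_w(a|s)\propto\exp L_w(s,a),\qquad L_w(s,a)=\langle\psi(s,a),u\rangle+h_\theta(s,a).
$$
The features $\psi(s,a)$ are arbitrary real vectors. They are *tabular* if they are the distinct coordinate vectors. The term $h_\theta$ is an optional neural network. Writing $J(w)=J(\pi_w)$, the policy gradient theorem gives
$$
\nabla J(w)=\sum_{s,a}\pi_w(a|s)A^{\pi_w}(s,a)\nabla L_w(s,a).\tag{1}
$$

We write $\log_j$ for the $j$-fold iterated logarithm, with $\log_0t=t$. The letters $c,K$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

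## 3. Networked Setting and Diffusion Mechanism

Agent $k$ sees only task $k$. At iteration $i\ge1$ it holds an actor parameter $w_{k,i}$ and a separate critic parameter $\xi_{k,i}$. It takes a local step and then combines the results of its neighbours, with weights from a matrix $C=(c_{lk})$:
$$
w_{k,i+1}=\sum_l c_{lk}\big(w_{l,i}+\beta_i\widehat g_{l,i}\big),\qquad
\xi_{k,i+1}=\sum_l c_{lk}\big(\xi_{l,i}+\alpha_i\widehat d_{l,i}\big).\tag{2}
$$
We write $\bar w_i=N^{-1}\sum_kw_{k,i}$ and $t_i=\sum_{l<i}\beta_l$.

## 4. Distributed Actor and Critic

At iteration $i$, each agent draws $B_i$ independent rollouts of length $T=T_i$ from its initial distribution, using its current policy. With its critic $v_\xi$ it forms
$$
\widehat A_n=\sum_{j=n}^{T-1}\gamma^{j-n}r_{j+1}+\iota\,\gamma^{T-n}v_\xi(s_T)-v_\xi(s_n).
$$
The choice $\iota=0$ corresponds to the Monte Carlo variant Diff-SiAC, and $\iota=1$ to the bootstrapped variant Diff-A2C. The directions $\widehat g_{k,i}$ and $\widehat d_{k,i}$ are the averages over the rollouts of, respectively,
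$$
\sum_{n<T}\gamma^n\widehat A_n\nabla_w\log\pi_w(a_n|s_n)\qquad\text{and}\qquad\sum_{n<T}\gamma^n\widehat A_n\nabla_\xi v_\xi(s_n).
$$
The weights $\gamma^n$ produce the discounted state measure used in the derivation of Diff-DAC. The original implementation uses uniform weights.

## 5. Convergence Analysis

We first show that the agents agree, and then identify the behaviour of their common parameter.

**Assumption 1.** The matrix $C$ is doubly stochastic and primitive.

**Assumption 2.** The network $h_\theta(s,a)$, if present, is real analytic in $\theta$.

**Assumption 3.** The schedules are deterministic and satisfy
$$
\beta_i\asymp i^{-\kappa},\qquad B_i\ge i^\sigma,\qquad T_i\ge \frac{2\log i}{\log(1/\gamma)},
$$
where $\frac12<\kappa\le1$, $\sigma\ge0$ and $3\kappa+\sigma>2$.

**Assumption 4.** Almost surely, the critic outputs $v_{\xi_{k,i}}(s)$ and the network weights $\theta_{k,i}$, if present, are bounded.

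Assumption 1 is that of the original analysis. Assumption 2 holds for tanh, sigmoid and softplus networks of any depth.

Assumption 3 allows one rollout per iteration when $\kappa>2/3$, the range that Dereich and Kassing (2021) obtain for bounded iterates. The logarithmic rollout length removes the bias of a shared critic, which in general cannot equal all the task value functions. No relation between $\alpha_i$ and $\beta_i$ is required.

Assumption 4 places no bound on $u$. It holds automatically for a linear softmax actor and a critic with clipped output.

**Proposition 1.** *Under Assumptions 1–4, a.s. $|w_{k,i}-\bar w_i|=O(\beta_i)$ for all $k$.*

*Proof.* See Appendix A.1. ∎

The main result is the following.

**Theorem 1.** *Under Assumptions 1–4, a.s. there exist an integer $0\le m\le\dim u$, nonzero orthogonal vectors $\omega_1,\dots,\omega_m$, a vector $w_\infty$ and a policy $\pi^\star$ such that the following hold for every agent $k$.*

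*(i) The parameter satisfies*
$$
w_{k,i}=\omega_1\log t_i+\omega_2\log_2t_i+\dots+\omega_m\log_mt_i+w_\infty+o(1).
$$

*(ii) $\pi_{w_{k,i}}\to\pi^\star$ and $\nabla J(w_{k,i})\to0$.*

*(iii) With the convention $\omega_1=0$ when $m=0$,*
$$
t_i\big(J(\pi^\star)-J(w_{k,i})\big)\to|\omega_1|^2 .
$$

*(iv) If the features are tabular, then $\pi^\star$ is stationary in policy space. If, in addition, the tasks share their kernel and an initial distribution of full support, then $\pi^\star$ maximises $J$.*

*Proof.* Appendix A.5 deduces this from Proposition 2 and Theorem 2 below. ∎

The limiting objects may depend on the run. For $\kappa<1$, part (iii) gives the last-iterate rate $O(i^{-(1-\kappa)})$, and this order is exact whenever the parameter is unbounded.

To state the two ingredients we need some definitions. *Definable* means definable in $\mathbb R_{\rm an}^{\mathbb R}$, the real field with all restricted analytic functions and all real powers (Miller, 1994).

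Let $E$ be a Euclidean space with orthonormal coordinates $w_1,\dots,w_d$. A subset of $E\times\mathbb R^n$ is *tame* if its image under $(w,y)\mapsto(e^{w_1},\dots,e^{w_d},y)$ is definable. Because real powers are definable, this notion does not depend on the coordinates. A map is tame if its graph is.

A *gradient set* is a tame set $\Lambda$ of triples $(w,f,p)\in E\times\mathbb R\times E$, with only $w$ exponentiated, such that every tame curve in $\Lambda$ satisfies $f'=\langle p,w'\rangle$ at all but finitely many points. The basic example is the graph of $(f,\nabla f)$ for a tame $C^1$ function $f$.

**Definition.** An *approximate gradient curve* is a pair of locally absolutely continuous maps $w(t)\in E$ and $\varphi(t)\ge0$, defined for large $t$, with $\varphi(t)\to0$. We require a gradient set $\Lambda$ and constants $K,\varepsilon,\delta>0$ such that, for almost every large $t$:

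- **(D1)** $|w'|^2\le-K\varphi'$.
- **(D2)** If $-\varphi'\le\varepsilon$, then $-\varphi'=|w'|^2$ and some $(w_0,f_0,p_0)\in\Lambda$ satisfies
$$
|w_0-w|\le t^{-\delta},\qquad|f_0-\varphi|+|p_0+w'|\le t^{-\delta}(\varphi+1/t).
$$

**Proposition 2.** *Under Assumptions 1–4, a.s. $J(\bar w_i)$ has a limit $J_\infty$, and there is an approximate gradient curve such that, uniformly for $t\in(t_i,t_{i+1})$,*
$$
w'(t)=\nabla J(\bar w_i),\qquad w(t)-\bar w_i\to0,\qquad J_\infty-J(\bar w_i)=(1+o(1))\varphi(t_i)+o(1/t_i).
$$

*Proof.* See Appendix A.2. ∎

**Theorem 2.** *For every approximate gradient curve there are nonzero orthogonal vectors $\omega_1,\dots,\omega_m$ and a vector $w_\infty$ such that*
$$
w(t)=\sum_{j=1}^m\omega_j\log_jt+w_\infty+o(1),\qquad t\varphi(t)\to|\omega_1|^2,
$$
*where $\omega_1=0$ if $m=0$.*

*Proof.* Appendices A.3 and A.4 contain the proof, which has three parts. First, we choose an accumulation point $\lambda$ of $-w'/\varphi$ with minimum norm; if none exists, $w$ converges. Second, we show that $\log\varphi-\langle\lambda,w\rangle$ converges, which yields the first term. Third, we show that the projection of $w$ on $\lambda^\perp$ is again an approximate gradient curve, in logarithmic time. ∎

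Once the policy converges, the critic faces a fixed limiting regression problem, with loss
$$
\mathcal E(\xi)=\frac1{2N}\sum_{k,s}\rho_k^{\pi^\star}(s)\big(v_\xi(s)-V_k^{\pi^\star}(s)\big)^2.
$$

**Corollary 1.** *In addition to Assumptions 1–4, let $v_\xi$ be $C^\infty$ in $\xi$, let the critic iterates be a.s. bounded, and let the deterministic positive steps satisfy $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$. Then a.s. the critics reach agreement, and their limit points form a connected set of stationary points of $\mathcal E$. If these stationary points are isolated, the critics converge.*

*Proof.* See Appendix A.6. ∎

## 6. Examples

### 6.1 Every iterated logarithm can occur

Give all agents the same task, with one state and actions $0,\dots,d$. Action $0$ has reward $1$ and the others have reward $0$. Let action $j$ have logit $-(u_1+\dots+u_j)$, with no network term. Then
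$$
\partial J/\partial u_j=(1-\gamma)^{-1}\pi(0)\sum_{l\ge j}\pi(l)>0 .
$$
Every coordinate $w_j(t)$ of the curve in Proposition 2 is increasing, and so is bounded below. Hence $(e^{w_j})'\asymp e^{-(w_1+\dots+w_{j-1})}$. Induction on $j$ gives $e^{w_j}\asymp\log_{j-1}t$. Thus $m=d$, and $\omega_j$ is the $j$-th coordinate vector.

Now add a separate absorbing state with zero reward, in which action $0$ has logit $0$ and the others have logit $-u_d$. The policy in that state approaches its limit at the rate $1/\log_{d-1}t_i$. So no polynomial rate can be added to the policy convergence in Theorem 1(ii), although the return converges at the rate $1/t_i$.

### 6.2 Analyticity alone is not enough

Use the same two states with two actions and a scalar parameter $\theta$. Let the logits be $(\theta,0)$ in the rewarded state and $(\sin\theta,0)$ in the other. Their derivatives are bounded, so the construction in Appendix A.2 still gives the first two relations in Proposition 2. Since $J'>0$ everywhere, $\theta\to\infty$ with vanishing increments, and the policy in the second state oscillates forever. The bound on $\theta$ in Assumption 4 therefore cannot be dropped for general analytic $h_\theta$.

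## 7. Conclusions

With a linear softmax actor and a critic with bounded output, Diff-DAC converges to one policy on every finite family of finite tasks. Its parameter escapes along finitely many orthogonal directions, at successively slower logarithmic speeds. The conclusions concern the true multitask return, and no stability of the actor or critic dynamics is assumed.

The analysis requires finite state and action sets, polynomial step sizes and logarithmically growing rollouts. It does not cover unbounded network weights, or a single rollout per iteration when $\kappa\le2/3$.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

It suffices to work on the event that all quantities in Assumption 4 are bounded by a fixed integer $R$. In the martingale estimates, we multiply each noise term by the predictable indicator that these bounds have held so far.

On $\{|\theta|\le R\}$, the logits have bounded first and second derivatives, uniformly in $u$. Hence so do the functions $J_k(w)$. The scores, and thus the estimates $\widehat g_{k,i}$, are also bounded.

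By Assumption 1, $\|C^n-\mathbf 1\mathbf 1^\top/N\|\le Kq^n$ for some $q<1$. Unrolling (2) gives
$$
|w_{k,i}-\bar w_i|\le Kq^i+K\sum_{l<i}q^{i-l}\beta_l=O(\beta_i).\qquad∎
$$

### A.2 Proof of Proposition 2

**The average recursion.** Extend a rollout indefinitely, and let $R_n$ be its discounted return from step $n$. The score has conditional mean zero given the state, so
$$
\nabla J_k(w)=\mathsf E\sum_{n\ge0}\gamma^n\big(R_n-v_\xi(s_n)\big)\nabla\log\pi_w(a_n|s_n)
$$
for any critic. Replacing $R_n-v_\xi(s_n)$ by $\widehat A_n$ changes each of the first $T$ terms by $O(\gamma^T)$, and the remaining terms sum to $O(\gamma^T)$. The bias is therefore $O(T_i\gamma^{T_i})=O(1/i)$.

Put $g_i=\nabla J(\bar w_i)$. Averaging (2) and using Proposition 1 gives
$$
\bar w_{i+1}=\bar w_i+\beta_i(g_i+b_i+\zeta_{i+1}),\qquad|b_i|=O(\beta_i),
$$
where $\zeta_{i+1}$ is a bounded martingale difference. Hoeffding's inequality and the Borel–Cantelli lemma give $|\zeta_{i+1}|^2=O(i^{-\sigma}\log i)$ a.s.

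Taylor's formula yields
$$
J(\bar w_{i+1})-J(\bar w_i)=\beta_i|g_i|^2+\beta_i\langle g_i,b_i+\zeta_{i+1}\rangle+O\big(\beta_i^2(|g_i|^2+|b_i|^2+|\zeta_{i+1}|^2)\big).\tag{3}
$$
Since $\sum\beta_i^2<\infty$, the terms on the right other than the first form a.s. convergent series. As $J$ is bounded, $\varphi_i:=\sum_{l\ge i}\beta_l|g_l|^2$ is finite and $J(\bar w_i)$ converges.

**Tail estimates.** Fix $0<\eta<\min\{\kappa-\frac12,\,3\kappa+\sigma-2\}$. For each real $x$, Hoeffding's lemma shows that
$$
\exp\Big(x\sum_{l=i}^n\beta_l\langle g_l,\zeta_{l+1}\rangle-Kx^2\sum_{l=i}^n\beta_l^2|g_l|^2\Big)
$$
is a supermartingale in $n$. It ever exceeds $i^2$ with probability at most $i^{-2}$. Taking $x=\pm i^{\kappa-\eta}$, we get a.s., for large $i$,
$$
\Big|\sum_{l\ge i}\beta_l\langle g_l,\zeta_{l+1}\rangle\Big|\le Ki^{-\eta}\varphi_i+2i^{\eta-\kappa}\log i .
$$
Young's inequality gives
$$
\sum_{l\ge i}\beta_l|g_l||b_l|\le i^{-\eta}\varphi_i+Ki^{\eta+1-3\kappa}.
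$$
The remainders in (3), summed over $l\ge i$, are $O(i^{-\kappa}\varphi_i+i^{1-4\kappa}+i^{1-2\kappa-\sigma}\log i)$. By the choice of $\eta$,
$$
|J_\infty-J(\bar w_i)-\varphi_i|\le Ki^{-\eta}(\varphi_i+i^{\kappa-1}).\tag{4}
$$
Azuma's inequality and the Borel–Cantelli lemma also give
$$
e_i:=\sum_{l\ge i}\beta_l(b_l+\zeta_{l+1})=O\big(i^{1/2-\kappa}\sqrt{\log i}\big)=O(i^{-\eta}).
$$

**The curve.** Set $w(t_i)=\bar w_i+e_i$ and $\varphi(t_i)=\varphi_i$, and interpolate linearly. On $(t_i,t_{i+1})$ we have $w'=g_i$ and $\varphi'=-|g_i|^2$, so (D1) holds. Let
$$
\Lambda=\{(w,\,J_\infty-J(w),\,-\nabla J(w)):|\theta|\le R\}.
$$
The function $J$ is rational in real powers of the $e^{u_j}$ and in restricted analytic functions of $\theta$. Thus $\Lambda$ is a gradient set.

Use the point of $\Lambda$ above $\bar w_i$ in (D2). Interpolation adds an error $O(\beta_i)=O(i^{-\eta+\kappa-1})$. Also, $t\le Ki^{1-\kappa}\log i\le Ki^{1/2}$ on this interval. Hence (4) gives (D2) with $\delta=\eta$, as well as the last assertion of the proposition. ∎

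### A.3 Three properties of gradient sets

We use the following facts about the polynomially bounded o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$ (Miller, 1994; van den Dries, 1998).

- **(F1)** Sets described by first-order formulas in definable sets are definable. They have finite $C^1$ cell decompositions and admit definable selections. Definable functions of one variable are piecewise $C^1$ and monotone.
- **(F2)** If $g>0$ is definable near $0^+$, then $rg'(r)/g(r)$ has a finite limit as $r\to0$, and $g(r)\ge r^K$ for some $K$ and all small $r$. The limit is zero if $\log g$ is bounded.

In particular, a tame curve satisfies $|w'(r)|=O(1/r)$. If it is bounded, it has finite length near $0$ and $rw'(r)\to0$. We need two further consequences.

**(F3)** *Suppose a definable statement $S(R,r)$ holds, for each $R>1$, for all sufficiently small $r>0$. Then for some $K$ it holds whenever $R$ is large and $r<R^{-K}$.*

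Indeed, the threshold for $r$, capped at $1$, is a positive definable function of $1/R$, and (F2) applies.

**(F4)** *If $g(y,r)$ is definable and $C^1$ on $I\times(0,r_0)$, and tends pointwise to a finite $g_0(y)$ as $r\to0$, then $\partial_yg\to g_0'$ for all but finitely many $y$.*

Otherwise, cell decomposition gives a smaller rectangle $I'\times(0,r_1)$ on which $\partial_y(g-g_0)$ has a fixed sign and is bounded away from zero. Integrating in $y$ contradicts pointwise convergence.

**Lemma 1.** *Let $\Lambda$ be a gradient set and $\lambda\in E$. For its points with $f>0$, write*
$$
P=p/f,\qquad G=\log f-\langle\lambda,w\rangle .
$$

*(a) There are $\varepsilon_0,M_0>0$ such that $|P-\lambda|\le\varepsilon_0$ implies $|G|\le M_0$.*

*(b) There is $\eta\in(0,\frac12)$ such that $f\le\eta$ and $|w|\le\eta\log(1/f)$ imply $|P|\ge f^{-\eta}$.*

*(c) Let $\lambda\ne0$ and $M>0$, and let $z,Q$ be the projections of $w,P$ on $\lambda^\perp$. There are $\eta>0$ and a gradient set $\Lambda'$ over $\lambda^\perp$ such that*
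$$
|\langle P-\lambda,\lambda\rangle|+\operatorname{dist}\big((z,G,Q),\Lambda'\big)\le f^\eta\tag{5}
$$
*whenever $f\le\eta$, $|G|\le M$, $|P|\le M$ and $|z|\le\eta\log(1/f)$.*

*Proof.* The function $e^G$ is tame. Along a tame curve in $\Lambda\cap\{f>0\}$,
$$
G'=\langle P-\lambda,w'\rangle .\tag{6}
$$

(a) If the claim fails, definable selection gives a tame curve with $|P(r)-\lambda|\le r$ and $e^{|G(r)|}\ge1/r$. By (6) and (F2), $G'$ is bounded near $0$. Hence $G$ is bounded, a contradiction.

(b) Let $S(R,r)$ say that every point with $f=r$ and $e^{\|w\|_\infty}\le R$ has $|P|\ge R$. If this fails for a fixed $R$ and arbitrarily small $r$, there is a tame curve with $f=r$ on which $w$ and $P$ are bounded. Then $w$ has finite length, so $(\log f)'=\langle P,w'\rangle$ is integrable near $0$. This is impossible. Now apply (F3), with $R$ a small positive power of $1/f$.

(c) Let $\Lambda_r$ be the set of triples $(z,G,Q)$ that come from points with $e^{\langle\lambda,w\rangle}=r$ and $|G|,|P|\le M$. This is a tame family, because $G$ is bounded. A tame curve in $\Lambda_r$ lifts to $\Lambda$ by definable selection, and (6) gives $G'=\langle Q,z'\rangle$. So each $\Lambda_r$ is a gradient set.

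Define
$$
\Lambda'=\{x:\operatorname{dist}(x,\Lambda_r)\to0\text{ as }r\to0\}.
$$
Distances smaller than $1$ involve only the restricted logarithm in exponential coordinates, so $\Lambda'$ is tame.

To see that it is a gradient set, let $x(y)$ be a tame curve in $\Lambda'$. Select definably $x(y,r)\in\Lambda_r$ tending to $x(y)$. Every interval of $y$ contains a subinterval $I$ such that this selection is $C^1$ on some $I\times(0,r_0)$. There $\partial_yG=\langle Q,\partial_yz\rangle$, and (F4) passes the identity to the limit. The identity therefore fails on no interval, and so at only finitely many points.

Let $S(R,r)$ say that the left side of (5) is at most $1/R$ at every point with $e^{\langle\lambda,w\rangle}=r$, $|G|,|P|\le M$ and $e^{\|z\|_\infty}\le R$. If this fails for a fixed $R$ and arbitrarily small $r$, select a tame curve of counterexamples, parametrised by $r$. Along it $(z,G,P)$ is bounded and hence converges. The limit of $(z,G,Q)$ lies in $\Lambda'$.

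Moreover, $rG'\to0$ and $rz'\to0$ by (F2). Since $w=z+\lambda|\lambda|^{-2}\log r$, equation (6) reads
$$
rG'=|\lambda|^{-2}\langle P-\lambda,\lambda\rangle+\langle Q,rz'\rangle .
$$
Both terms on the left of (5) thus tend to zero, a contradiction. Finally, $r=fe^{-G}\asymp f$, so (F3) with $R$ a small positive power of $1/f$ proves (5). ∎

### A.4 Proof of Theorem 2

We use induction on $\dim E$. In dimension zero, Step 1 shows that only the case in Step 2 can occur. Assume $\delta\le1$, consider only large times, and discard the null set on which (D1) or (D2) fails.

**Step 1: preliminary bounds.** Call $t$ *regular* if $-\varphi'\le\varepsilon$ and $\varphi\ge t^{-1-\delta/2}$, and *irregular* otherwise. At regular times put $P=-w'/\varphi$. Then $-\varphi'=\varphi^2|P|^2$, and the point supplied by (D2) satisfies
$$
|w_0-w|+|f_0/\varphi-1|=O(t^{-\delta/2}),\qquad|p_0/f_0-P|=O\big(t^{-\delta/2}(1+|P|)\big).\tag{7}
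$$

We will use the following comparison three times. Suppose $-\varphi'\ge b\varphi^q$ at all large regular times, with $b>0$ and $1<q\le2$. Since $\varphi\to0$, the same inequality holds at large times with $-\varphi'>\varepsilon$. On $[t/2,t]$, either $\varphi$ falls below the threshold in the definition of regularity, or the inequality can be integrated over the whole interval. As $\varphi$ is non-increasing,
$$
\varphi(t)\le\max\Big\{(t/2)^{-1-\delta/2},\ \big(b(q-1)t/2\big)^{-1/(q-1)}\Big\}.\tag{8}
$$

Lemma 1(a) with $\lambda=0$, together with (7) and $\varphi\to0$, gives $|P|\ge c$ at large regular times. Hence (8) gives $\varphi=O(1/t)$.

For measurable $I\subset[T,2T]$, (D1) and the Cauchy–Schwarz inequality give
$$
\int_I|w'|\le K\big(T\sup_I\varphi\big)^{1/2}.\tag{9}
$$
Apply this on dyadic intervals to the times with $\varphi<t^{-1-\delta/2}$. At times with $-\varphi'>\varepsilon$, use $\varphi+|w'|\le-K\varphi'$ instead. We obtain
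$$
\int_{\{t\ge T,\ t\text{ irregular}\}}(\varphi+|w'|)\,dt=O(T^{-\delta/4}).\tag{10}
$$

**Step 2: the convergent case.** Suppose $P$ has no finite accumulation point as $t\to\infty$ through regular times. Then (8) applies with $q=2$ and arbitrarily large $b$, so $t\varphi\to0$. By (9), $|w|=o(\log t)$.

At regular times, $\log(1/f_0)\ge\log t-K$. Lemma 1(b) and (7) therefore give $|P|\ge c\varphi^{-\eta}$. Now (8) with $q=2-2\eta$ shows that $\varphi=O(t^{-1-\delta'})$ for some $\delta'>0$. By (9), $w$ has finite length. This proves the theorem with $m=0$.

**Step 3: the first escape direction.** Otherwise, let $\lambda$ be an accumulation point of minimum norm. Then $\lambda\ne0$ by Step 1, and $|P|\ge|\lambda|-o(1)$ at regular times. Regular times are unbounded, so $\varphi$ is always positive. Define
$$
G=\log\varphi-\langle\lambda,w\rangle,\qquad\tau(t)=\int_{t_0}^t\varphi ,
$$
where $t_0$ is a fixed large time. At regular times,
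$$
-\frac{G'}{\varphi}=\langle P-\lambda,P\rangle=\tfrac12\big(|P-\lambda|^2+|P|^2-|\lambda|^2\big)\ge\tfrac12|P-\lambda|^2-o(1).\tag{11}
$$
At irregular times, $G'\le|\lambda||w'|$.

Take $\varepsilon_0$ from Lemma 1(a). Call a regular time *near* if $|P-\lambda|\le\varepsilon_0/2$, and *far* otherwise. Near times are unbounded. By Lemma 1(a) and (7), $|G|\le M_0+1$ at all large near times. At large far times, (11) gives
$$
\langle P-\lambda,P\rangle\ge\tfrac14|P-\lambda|^2\ge\varepsilon_0^2/16 .\tag{12}
$$

By (10) and (12), outside near times $G'$ is bounded above by a fixed nonnegative integrable function. Each late component of $\{|G|>M_0+1\}$ is a bounded interval with no near time. Comparing with its left endpoint bounds $G$ from above, and comparing with its right endpoint bounds $G$ from below. Hence $G$ is bounded.

Integrating (11) now gives
$$
\int_{\text{regular times up to }t}\varphi|P-\lambda|^2\le O(1)+o(\tau).
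$$
At regular times $(w+\lambda\tau)'=-\varphi(P-\lambda)$, and (10) controls the other times. If $\tau$ were bounded, the Cauchy–Schwarz inequality would make $w$ bounded. This is impossible, because $\langle\lambda,w\rangle=\log\varphi-G\to-\infty$. Thus $\tau\to\infty$, and the same inequality gives $w=-\lambda\tau+o(\tau)$.

Let $z,Q$ be the projections of $w,P$ on $\lambda^\perp$. We have shown that $|z|=o(\log(1/\varphi))$.

**Step 4: the first term of the expansion.** At large near times, Lemma 1(c) applies to the point in (D2), with $M$ sufficiently large. Using (7) and $\varphi=O(1/t)$, we get, for some $0<\delta_1\le\delta/4$,
$$
|\langle P-\lambda,\lambda\rangle|+\operatorname{dist}\big((z,G,Q),\Lambda'\big)=O(t^{-\delta_1}).\tag{13}
$$
Define the nonnegative function
$$
\chi=\begin{cases}|Q|^2&\text{at near times},\\ \langle P-\lambda,P\rangle&\text{at far times},\\ 1-\varphi'/\varphi^2&\text{at irregular times}.\end{cases}
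$$
At near times, the identity
$$
\langle P-\lambda,P\rangle=|Q|^2+\langle P-\lambda,\lambda\rangle+|\lambda|^{-2}\langle P-\lambda,\lambda\rangle^2
$$
and (13) give $G'+\varphi\chi=O(t^{-1-\delta_1})$. At far times $G'+\varphi\chi=0$. At irregular times it equals $\varphi-\langle\lambda,w'\rangle$. With (10), this yields
$$
\int_t^\infty|G'+\varphi\chi|=O(t^{-\delta_1}).
$$
Since $G$ is bounded, $\widetilde\varphi(t):=\int_t^\infty\varphi\chi$ is finite, and for some constant $G_\infty$,
$$
G=G_\infty+\widetilde\varphi+O(t^{-\delta_1}).\tag{14}
$$

The derivative of $\langle\lambda,w\rangle+|\lambda|^2\tau$ is integrable. Indeed, it is $O(t^{-1-\delta_1})$ at near times by (13), it is $O(\varphi\chi)$ at far times by (12), and (10) covers the rest. Consequently, for some $c>0$,
$$
\tau'=\varphi=e^{G+\langle\lambda,w\rangle}=(c+o(1))\,e^{-|\lambda|^2\tau}.
$$
Integration gives $e^{|\lambda|^2\tau}=(c+o(1))|\lambda|^2t$. Hence $|\lambda|^2\tau-\log t$ converges. With $\omega_1=-\lambda/|\lambda|^2$, we obtain
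$$
t\varphi\to|\omega_1|^2,\qquad w=\omega_1\log t+z+\text{const}+o(1).\tag{15}
$$

**Step 5: induction.** We check that $(z,\widetilde\varphi)$, as a function of $\tau$, is an approximate gradient curve in $\lambda^\perp$. The change of time is $C^1$ with positive derivative, and $d\widetilde\varphi/d\tau=-\chi$.

At regular times, $dz/d\tau=-Q$ and $|Q|^2\le4\chi$, by (12) and the definition of $\chi$. At irregular times, $|dz/d\tau|^2\le|w'|^2/\varphi^2\le K\chi$. This proves (D1).

If $\chi\le\min\{1/2,\varepsilon_0^2/32\}$, the time is near, so $\chi=|dz/d\tau|^2$. By (13) and (14), the triple $(z,\widetilde\varphi,-dz/d\tau)$ is within $O(t^{-\delta_1})$ of the gradient set $\Lambda'-(0,G_\infty,0)$. This error is exponentially small in $\tau$, which proves (D2).

The induction hypothesis expands $z$ in $\log\tau,\log_2\tau,\dots$, with orthogonal coefficients in $\lambda^\perp$. Finally,
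$$
\log\tau=\log_2t-\log|\lambda|^2+o(1),\qquad\log_j\tau=\log_{j+1}t+o(1)\quad(j\ge2).
$$
Substitution in (15) completes the proof. ∎

### A.5 Proof of Theorem 1

Propositions 1 and 2 and Theorem 2 give (i). Since $\theta$ is bounded, every $\omega_j$ has zero $\theta$-component. Hence $m\le\dim u$ and $\theta$ converges.

Each difference of two logits is a linear combination of iterated logarithms plus a convergent term. It therefore has a limit in $[-\infty,\infty]$, the same for all agents. It follows that
$$
\pi_w(a|s)=\Big(\sum_be^{L_w(s,b)-L_w(s,a)}\Big)^{-1}
$$
converges along the iterates, and $J_\infty=J(\pi^\star)$. By (1), $\nabla J(\bar w_i)$ also converges. Its limit is zero because $\sum\beta_i|g_i|^2<\infty$ and $\sum\beta_i=\infty$. With Proposition 1, this proves (ii).

Part (iii) follows from Proposition 2 and Theorem 2, since $t_i|J(w_{k,i})-J(\bar w_i)|=O(t_i\beta_i)\to0$.

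For (iv) we use conservation of the sum of the tabular weights, an idea from Agarwal et al. (2021). Fix $s$, write $\pi_i=\pi_{\bar w_i}$, and let $y_a(t)$ be the coordinate of $w(t)$ belonging to $(s,a)$. On $(t_i,t_{i+1})$,
$$
y_a'=\pi_i(a|s)A^{\pi_i}(s,a),\qquad\sum_ay_a'=0,\qquad\frac{\pi_i(a|s)}{\pi_i(b|s)}\asymp e^{y_a-y_b}.
$$
Suppose $A^{\pi^\star}(s,b)>0$. Eventually $y_b'\ge c\,\pi_i(b|s)>0$, so $y_b$ is bounded below. Since $y_b=O(\log t)$, we must have $\pi^\star(b|s)=0$. Any action in the support of $\pi^\star(\cdot|s)$ then has $y_a\to+\infty$.

Let $\mathcal B=\{a:y_a\to-\infty\}$. By the expansion, every coordinate outside $\mathcal B$ is bounded below. For $a\in\mathcal B$ we have $\pi_i(a|s)=o(\pi_i(b|s))$, so $y_a'=o(y_b')$. Thus $y_b+\sum_{a\in\mathcal B}y_a$ is eventually increasing, and hence bounded below. Together these facts give $\sum_ay_a\to+\infty$, although this sum is constant. Therefore $A^{\pi^\star}\le0$.

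If the tasks share their kernel and a full-support initial distribution, then $J$ is the return of the task with the mean reward. In that case $A^{\pi^\star}$ is the advantage of that task multiplied by a positive state measure. A policy with no positive advantage is optimal. ∎

### A.6 Proof of Corollary 1

After localising as in A.1, the critic directions are bounded. Since $\alpha_i\to0$, the argument in A.1 gives agreement. As in A.2, the conditional mean of $\widehat d_{k,i}$ is
$$
\sum_s\rho_k^\pi(s)\big(V_k^\pi(s)-v_\xi(s)\big)\nabla v_\xi(s)+O(1/i),
$$
evaluated at the current policy and critic of agent $k$. By Theorem 1(ii), the average critic therefore satisfies
$$
\bar\xi_{i+1}=\bar\xi_i-\alpha_i\big(\nabla\mathcal E(\bar\xi_i)+\zeta'_{i+1}+o(1)\big),
$$
where $\zeta'_{i+1}$ is a bounded martingale difference. In particular, $\sum\alpha_i\zeta'_{i+1}$ converges a.s.

We apply the following pathwise result (Benaïm, 1999, Sections 4–6). The limit set of a bounded sequence of this form is connected and internally chain transitive for $\dot\xi=-\nabla\mathcal E(\xi)$. It consists of stationary points if the critical values of $\mathcal E$ have empty interior. That condition holds by Sard's theorem. ∎
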